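# Can Small Embeddings Do Logic Reasoning? An Acyclicity Dichotomy for Markov Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding methods for Markov logic replace the posterior marginals of about $n^2$ facts by one short vector for each of $n$ entities. Zhang et al. built ExpressGNN on the hope that very short vectors suffice. We determine, for unary and binary predicates, the rule shapes for which this is true.

If every rule is acyclic, then $\mathrm{poly}(1/\varepsilon)$ bits per entity and one fixed decoder reproduce the posterior marginals with average error $\varepsilon$. The bound does not depend on the number of entities, the evidence or the weights, which may be infinite. Every shape containing a cycle needs $\Theta(n)$ bits in the worst case, and $\Omega(\sqrt n)$ bits with only $3n$ observed facts. For acyclic rules with at most four variables, and for two-variable rules with counting quantifiers, polylogarithmically many bits answer every query. The main tool is a maximum-entropy theorem for 0–1 matrices with integer-weighted margins and arbitrary forbidden entries.

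## 1 Introduction

A Markov logic network (MLN) [1] turns weighted rules and observed facts into a posterior distribution over missing facts. Even listing its marginals takes quadratic space. Zhang et al. [2] proposed to compute each marginal from embeddings of the entities involved. They showed that the embeddings of a graph neural network (GNN) are not expressive enough, and appended a tunable vector to each of them. The resulting model, ExpressGNN, is compact only if this vector can be short. They supported this with experiments but gave no bound.

In this paper we show that the required length is governed by cycles in the rules. The table gives the number of bits per entity, in the worst case over rules of the stated kind and over evidence.

| Rules | Average error $\varepsilon$ | Error $\varepsilon$ on every pair |
|---|---|---|
| Acyclic with at most four variables, or two-variable with counting | $\mathrm{poly}(1/\varepsilon)$ | $O(\varepsilon^{-2}\log^3 n)$ |
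| All acyclic rules | $\mathrm{poly}(1/\varepsilon)$ | $O(\varepsilon^{-2}n^{1-c})$ |
| Any cyclic shape, with $\varepsilon=10^{-3}$ | $\Theta(n)$ | $\Theta(n)$ |

Only the individual rules need to be acyclic. The knowledge graph and the ground network may have any number of cycles, and no decay of correlations is assumed. The constant bound also holds when the rules are replaced by a GNN potential, as in recent neural MLNs [3], provided that it uses sum aggregation and logarithmic precision.

**Related work.** Lifted inference with binary evidence restricts the evidence, for example to low Boolean rank [4] or bounded treewidth [5]. Latent-variable representations are known for projective relational models [6]. Mean-field theorems for subgraph-count models [7, 8] concern normalized weights. To our knowledge, no bound independent of $n$ was known for acyclic MLNs with arbitrary weights and evidence.

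The closest mathematical result is Barvinok's maximum-entropy estimate for 0–1 matrices with prescribed ordinary row and column sums [9]. We use it for the polylogarithmic bound. Longer rules produce several weighted sums per row and column, which it does not cover.

## 2 Knowledge Graphs, Markov Logic and Embeddings

**Knowledge graph.** Fix a finite vocabulary of unary and binary predicates, and let $\mathcal C$ be a set of $n\ge2$ entities. A *world* $X$ assigns a truth value to every ground atom. The *unary type* of $x$ lists the values of the atoms involving only $x$. For $x\ne y$, the *pair type* $X_{xy}\in\Sigma$ lists the values of $R(x,y)$ and $R(y,x)$ for all binary $R$.

The evidence $\mathcal O$ fixes an arbitrary set of atoms, and all other atoms are latent. Let $\Lambda_{xy}\subseteq\Sigma$ be the set of pair types that agree with the observed atoms between $x$ and $y$.

**Markov logic.** A rule is a quantifier-free formula without constants, in which equality is allowed. An MLN is a finite set of rules $f$ with weights $w_f$. It gives a world probability proportional to $\exp\sum_f w_fN_f$, where $N_f$ counts the true groundings of $f$. A rule of infinite weight is *hard*: all its groundings must be true. We assume that $\mathcal O$ has positive probability, and write $P_{xy}$ for the posterior law of $X_{xy}$.

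**Definition 1 (Shape).** The *shape* of a rule is the graph on its variables in which two variables are adjacent if they share an atom. The rule is *acyclic* if its shape is a forest.

For instance, $\mathtt{Smoke}(x)\wedge\mathtt{Friend}(x,y)\Rightarrow\mathtt{Smoke}(y)$ and $\mathtt{Advises}(x,y)\Rightarrow\neg\mathtt{Advises}(y,z)$ are acyclic. Transitivity has the shape of a triangle. We also consider *two-variable counting rules*. These use only two variable names, but may nest quantifiers that impose any condition on the number of witnesses.

**Embeddings.** A $b$-bit embedding assigns a string $\omega_x\in\{0,1\}^b$ to each entity. A decoder $Q$ maps $(\omega_x,\omega_y,\Lambda_{xy})$ to a distribution on $\Sigma$. Its error on a pair is
$$\mathrm{err}(x,y)=\|Q(\omega_x,\omega_y,\Lambda_{xy})-P_{xy}\|_1 .$$
The *average error* is the mean over ordered pairs of distinct entities. Marginals of atoms with one entity can be stored in $O(\log(1/\varepsilon))$ further bits, so we ignore them.

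For ExpressGNN, our upper bounds use only the tunable component. Our lower bounds apply to the total length of both components.

Throughout, $0<\varepsilon\le1/2$ and $\sigma$ is the logistic function. Logarithms and entropies are natural unless marked.

## 3 Challenges for Low-Dimensional Parametrization

**Large interactions.** With $k$-variable rules, one fact can change the log-weight of a world by order $n^{k-2}$. An approximation of rule counts to within $o(n^k)$ can therefore miss the entire entropy, which is $O(n^2)$.

**Arithmetic constraints.** The expression
$$\sum_x\Big(\sum_{y,z}R(x,y)F(y,z)-\sum_yG(x,y)\Big)^2$$
is a linear combination of counts of acyclic rules. If $F$ and $G$ are observed, a large penalty on it imposes a subset-sum equation on every row of $R$. Other rules can do the same for the columns. Such systems can have isolated solutions, and evidence can forbid any chosen local modification. We must show that even an isolated solution can be predicted from short embeddings.

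## 4 Graph Neural Networks as Potentials

We handle these constraints by viewing the weight of a world as the output of a GNN run on that world.

**Definition 2 (Sum-GNN model).** A *sum-GNN model of size $C$* has layers $i=0,\dots,C-1$. Layer $i$ has features $h^i_x\in\mathbb Z^C$, with entries of absolute value at most $n^C$, and messages
$$m_x^i(t)=\sum_{y\ne x:\ X_{xy}=t}h_y^i\qquad(t\in\Sigma).$$
The features of a layer are arbitrary functions of all unary types and all earlier messages. The *transcript* $\mathcal T$ consists of all unary types and all messages. The weight of a world is an arbitrary nonnegative function of $\mathcal T$.

**Lemma 1.** *An MLN whose rules are acyclic or two-variable counting rules is a sum-GNN model. Its size does not depend on $n$ or on the weights. For acyclic rules, it depends only on the vocabulary and the maximum number of variables in a rule.*

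Implicit constants below may depend on the vocabulary and on $C$.

## 5 Are Small Embeddings Expressive Enough?

The answer has two sides:

1. For acyclic rules, the embedding size need not grow with the knowledge graph.
2. For every cyclic shape, embeddings save at most a constant factor over the full table of marginals in the worst case.

Proofs are in the appendices.

### 5.1 Constant size is enough for acyclic rules

**Theorem 1.** *Fix a vocabulary and $C$. For every $\varepsilon$ there are $b=\mathrm{poly}(1/\varepsilon)$ and a decoder $Q$, computed by a Boolean circuit of size $\mathrm{poly}(1/\varepsilon)$, with the following property. For every $n$, every sum-GNN model of size $C$ and all evidence, some $b$-bit embedding has average error at most $\varepsilon$.*

*In particular, this holds for acyclic MLNs with arbitrary finite or infinite weights.*

*Remark.* The circuit can be implemented by a ReLU network of comparable size. With dense evidence the decoder must see $\Lambda_{xy}$, since a rule may copy an arbitrary observed relation. If only $o(n^2)$ pairs carry evidence, this input can be dropped at a cost of $o(1)$ in average error.

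The same parametrization describes the joint posterior, as a mixture of distributions that factorize over pairs.

**Corollary 1.** *In Theorem 1, let $n\ge\mathrm{poly}(1/\varepsilon)$. A posterior world $X$ can be coupled with a random $b$-bit embedding $\omega$ and types $(X'_{xy})_{x<y}$ so that:*

1. *given $\omega$, the $X'_{xy}$ are independent with laws $Q(\omega_x,\omega_y,\Lambda_{xy})$;*
2. *the expected number of pairs with $X_{xy}\ne X'_{xy}$ is $O(\varepsilon n^2)$.*

### 5.2 Sublinear size is enough for every query

Average error can hide a sparse relation. The next theorem controls every pair.

**Theorem 2.** *The following embedding sizes give error at most $\varepsilon$ on every pair, for all evidence, with a decoder that does not depend on the evidence.*

1. *For sum-GNN models of size $C$: $O(\varepsilon^{-2}n^{1-c})$ bits, where $c=c(C)>0$.*
2. *For a fixed set of rules, each either acyclic with at most four variables or a two-variable counting rule: $O(\varepsilon^{-2}\log^3n)$ bits. Here the weights may be infinite or polynomially bounded in $n$.*

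*Remark.* Even two-variable rules need $\Omega(\log n)$ bits for this guarantee (Appendix B.3).

### 5.3 Small embeddings are not enough for cyclic shapes

The lower bounds allow the decoder to be trained on the knowledge graph.

**Theorem 3.** *Let $k\ge3$. There are two fixed MLNs, whose rule shapes are subgraphs of the $k$-cycle, with the following properties. Suppose that every knowledge graph in the stated class has a $b$-bit embedding with average error at most $10^{-3}$, under some decoder from a fixed family of $2^z$ decoders.*

1. *The first MLN is one Horn rule of weight 1. For knowledge graphs with $n=3m$ entities, it requires $2mb+z\ge m^2/2$.*
2. *The second has four hard rules. For knowledge graphs with $n=m^2\ge16$ entities and $3n$ observed facts, it requires $2mb+z+2\log_2n\ge n/2$.*

At fixed accuracy, $O(n)$ bits always suffice, since an entity can store its index and its row of marginals. This gives the dichotomy. Fix a graph $H$, and consider MLNs whose rule shapes are subgraphs of $H$. With a fixed decoder and average error $10^{-3}$, the worst-case embedding size is $O(1)$ if $H$ is a forest and $\Theta(n)$ otherwise. The statement concerns shapes: a particular rule of cyclic shape can still be easy.

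## 6 Maximum Entropy with Weighted Margins

Theorem 1 rests on a result about matrices. Let $A$ and $B$ be disjoint sets of size at most $n$. Give every $v\in A\cup B$ a label $g_v\in\mathbb Z^D$, with first coordinate 1 and entries of absolute value at most $n^C$. The *margins* of a matrix $Y$ on $A\times B$ are
$$\sum_yY_{xy}g_y\quad(x\in A),\qquad\sum_xY_{xy}g_x\quad(y\in B).$$
For $E\subseteq A\times B$, a *fiber* is the set of all $Y\in\{0,1\}^E$ with given margins, where entries outside $E$ count as zero. The negative log-likelihood of $Y$ under independent entries with logits $\lambda_e$ is
$$\ell(\lambda,Y)=\sum_{e\in E}\big[\log(1+e^{\lambda_e})-\lambda_eY_e\big].$$

**Theorem 4.** *For positive integers $C,D$ there is $\kappa\ge1$ such that, for every $0<\eta\le1/2$, there are $b\le\eta^{-\kappa}$ and a real function $\Phi$ of two $b$-bit strings with the following property. If $n\ge\eta^{-\kappa}$ and $Y$ is uniform on any nonempty fiber $\mathcal F$, then*
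$$\mathbb E\min_\lambda\ell(\lambda,Y)\le\log|\mathcal F|+\eta n^2 .$$
*The minimum is over the matrices $\lambda_{xy}=\Phi(\omega_x,\omega_y)$ given by $b$-bit embeddings of $A\cup B$.*

The function $\Phi$ is one layer of thresholded inner products followed by an affine map.

The proof has two parts. First, a uniform element of a fiber can be generated so that it nearly maximizes a random linear objective. It therefore has no large improving modification within the fiber. Second, two sets of entries either admit a margin-preserving exchange or are nearly separated by short embeddings. The improved sunflower lemma makes this exchange exact, despite the arithmetic constraints.

## 7 Conclusion

Acyclicity is exactly the condition on rule shapes under which constant-size embeddings always approximate the posterior marginals on average. Composition and transitivity have cyclic shapes, so short embeddings for such shapes need further assumptions on the rules or the data.

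Our results concern representation and give no efficient training algorithm. They also leave open the case of higher arity, and whether polylogarithmic size answers every query for all acyclic rules.

# Appendix

## A Proof of Theorems

### A.1 Proof of Lemma 1

We use the standard dynamic program for counting trees. Given a grounding of an acyclic rule, decorate each vertex of its shape by a unary type. Decorate each edge by a pair type, or by "$=$" if its endpoints receive the same entity. The decoration determines the truth value. Hence $N_f$ is a sum of products of counts of decorated trees.

For a rooted decorated tree $\tau$, let $N_\tau(x)$ count its groundings with root $x$. This is zero if $x$ has the wrong unary type. Otherwise it is a product over the subtrees $\tau'$ at the children of the root. The factor is $N_{\tau'}(x)$ for an edge marked "$=$", and $\sum_{y\ne x:X_{xy}=t}N_{\tau'}(y)$ for an edge of type $t$. If rules have at most $k$ variables, let $h_x^i$ list $N_\tau(x)\le n^k$ for all trees of height at most $i$ with at most $k$ vertices. The transcript then determines every $N_f$.

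For a two-variable counting rule, consider the unary type of $x$ together with the truth values at $x$ of all subformulae of quantifier depth at most $i$ with at most one free variable. Let $h_x^i$ be the indicator vector of this combination. The messages then supply all witness counts for the next depth, and finally $N_f$. These features are Boolean.

For several rules, concatenate the features. ∎

### A.2 Trades and separators

In A.2–A.4 we work in the setting of Section 6, padded so that $|A|=|B|=n$. The margins of $\{0,\pm1\}$-matrices take at most $e^K$ values, where
$$K=2nD\log(2n^{C+1}+1)=O(n\log n).$$
Let $E^+,E^-\subseteq A\times B$ be disjoint. A matrix is *compatible* if its positive entries lie in $E^+$ and its negative entries lie in $E^-$. A *trade* is a compatible $\{0,\pm1\}$-matrix with zero margins.

We use the sunflower bound of [10], as sharpened in [11, Theorem 1]. There is a constant $C_0$ such that, for $M,j\ge2$, any family of at least $(C_0M\log j)^j$ distinct $j$-sets contains $M$ sets whose pairwise intersections are all equal. Step 1 below follows the minimax proof of the hard-core lemma [12]. The use of sunflowers to obtain disjoint sets with equal sums goes back to [13].

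**Lemma 2.** *There is $\kappa_1=\kappa_1(C,D)$ such that, for $0<\delta\le1/2$, some $d\le\delta^{-\kappa_1}$ has the following property. If $n\ge\delta^{-\kappa_1}$ and there is no nonzero trade, then there are $\alpha_x,\beta_y\in\{\pm1\}^d$ such that all but $\delta n^2$ pairs $(x,y)\in E^\pm$ satisfy $\pm\langle\alpha_x,\beta_y\rangle>0$.*

*Proof.* Set
$$r=4D(C+1),\quad T=\lfloor n^{1/4}\rfloor,\quad\zeta=(\delta/8)^{r^2},\quad\rho=\frac{\zeta}{9^rr^2},\quad d=\lceil8\rho^{-2}\log(2/\delta)\rceil .$$
Taking $\kappa_1$ large ensures that $d\le\delta^{-\kappa_1}$, that $\zeta\ge n^{-1/4}$, and that $n$ exceeds any required constant.

**Step 1: duality.** Let $\chi_e=\pm1$ on $E^\pm$. Let $\mathcal P$ be the convex hull of the rank-one sign matrices, and put $\|Z\|=\max_{f\in\mathcal P}\langle f,Z\rangle$. By the minimax theorem,
$$\min_{f\in\mathcal P}\sum_{e\in E^+\cup E^-}(\rho-\chi_ef_e)_+=\max_{\varphi\in[0,1]^{E^+\cup E^-}}\Big(\rho\sum_e\varphi_e-\|\chi\varphi\|\Big).$$

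Suppose this value is at most $\rho\delta n^2/4$. Then a minimizer has $\chi_ef_e>\rho/2$ for all but $\delta n^2/2$ pairs. Draw $d$ independent rank-one sign matrices with mean $f$. By Hoeffding's inequality, their sum fails to have sign $\chi_e$ at such a pair with probability at most $e^{-d\rho^2/8}\le\delta/2$. Some draw therefore gives the required vectors.

Otherwise there is $\varphi$, extended by zero, with
$$\sum_e\varphi_e\ge\delta n^2/4,\qquad\|\chi\varphi\|\le\rho n^2 .\tag{1}$$
We show that this yields a nonzero trade.

**Step 2: many compatible integer matrices.** For any $r$ labels, the $(T+1)^r>n^{D(C+1)}$ combinations with coefficients in $\{0,\dots,T\}$ take at most $(2rTn^C+1)^D\le n^{D(C+1)}$ values. So for each $\mathbf x\in A^r$ we can fix a nonzero $u=u(\mathbf x)\in\{-T,\dots,T\}^r$ with $\sum_iu_ig_{x_i}=0$. Fix $w=w(\mathbf y)$ similarly for each $\mathbf y\in B^r$.

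If neither tuple has repetitions, place $uw^\top$ on the block $\mathbf x\times\mathbf y$. This gives a nonzero integer matrix with zero margins and entries at most $T^2$ in absolute value. We claim that many of these matrices are compatible.

Let $\varphi^\pm=(\varphi\pm\chi\varphi)/2$, which is supported on $E^\pm$. Let $s_{ij}$ be $+$ if $u_iw_j\ge0$, and $-$ otherwise. For uniform $\mathbf x$ and $\mathbf y$, two applications of Jensen's inequality give
$$\mathbb E\prod_{i,j}\tfrac12\varphi(x_i,y_j)\ge(\delta/8)^{r^2}=\zeta .$$
Split this expectation according to the sign vectors of $u$ and $w$. In each of the at most $9^r$ cases, replace the factors $\frac12\varphi(x_i,y_j)$ by $\varphi^{s_{ij}}(x_i,y_j)$, one at a time.

To bound one replacement, fix all coordinates except $x_i$ and $y_j$. The remaining factors, including the indicator of the case, form a product $a(x_i)a'(y_j)$ of functions with values in $[0,1]$. By (1), the change is at most $\rho/2$. Hence
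$$\mathbb E\prod_{i,j}\varphi^{s_{ij}}(x_i,y_j)\ge\zeta-9^rr^2\rho/2=\zeta/2 .$$

A repetition has probability at most $r^2/n\le\zeta/4$. Thus at least a $\zeta/4$ fraction of all blocks give compatible matrices. A fixed block shares an entry with at most an $r^4/n^2$ fraction of all blocks. Greedy selection gives nonzero compatible matrices $Z_1,\dots,Z_N$, with zero margins and disjoint supports, where
$$N\ge\zeta n^2/(4r^4)=\Omega(n^{7/4}).$$

**Step 3: removing multiplicities.** Let $p$ be least with $2^p>T^2$. Expand the absolute values of the entries in binary and keep their signs. This gives
$$Z_i=\sum_{a=0}^{p-1}2^aZ_{i,a},$$
where each $Z_{i,a}$ is a compatible $\{0,\pm1\}$-matrix.

Define the *signature* of $I\subseteq[N]$ as the list, over $a$, of the margins of $\sum_{i\in I}Z_{i,a}$. Since the $Z_i$ have disjoint supports, there are at most $e^j$ signatures, where $j=\lceil pK\rceil=O(n\log^2n)$.

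Put $M=2^p-1\le2\sqrt n$. For large $n$ we have $N\ge eC_0Mj\log j$, so
$$\binom Nj\ge(N/j)^j\ge e^j(C_0M\log j)^j .$$
Some signature is therefore shared by a sunflower of $M$ sets of size $j$. Removing their common intersection leaves disjoint nonempty sets $I_1,\dots,I_M$ with equal signatures.

Assign each index $l\in[M]$ a digit $a(l)$, using digit $a$ exactly $2^a$ times. Do this so that $Z_{i,a(1)}\ne0$ for some $i\in I_1$. Then
$$Z=\sum_{l=1}^M\sum_{i\in I_l}Z_{i,a(l)}$$
is a nonzero compatible $\{0,\pm1\}$-matrix. By equality of signatures, it has the same margins as $\sum_a2^a\sum_{i\in I_1}Z_{i,a}=\sum_{i\in I_1}Z_i$. These margins are zero, so $Z$ is a trade, a contradiction. ∎

### A.3 Random perturbations

Let $(\gamma_e)_{e\in E}$ be independent standard logistic variables. In the perturb-and-MAP method [14, 15], $\mathbb E\max_{Y\in\mathcal F}\langle\gamma,Y\rangle$ is an upper bound on $\log|\mathcal F|$. We show that it is nearly tight for fibers.

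Define
$$\psi(\gamma,p)=\max\{\gamma+\log p,\ \log(1-p)\}.$$
Integrating the logistic tail gives $\mathbb E(\gamma_e+\lambda)_+=\log(1+e^\lambda)$. Hence $\mathbb E\psi(\gamma_e,p)=0$ for every fixed $p\in[0,1]$. Also $|\psi(\gamma_e,p)|\le|\gamma_e|+\log2$, and this bound has second moment less than 7.

Consequently, for any finite-valued random variable $W$ and any function $p(W)$,
$$|\mathbb E\psi(\gamma_e,p(W))|\le6\sqrt{I(\gamma_e;W)} .\tag{2}$$
To see this, let $\mu$ be the joint density of $(\gamma_e,W)$ and $\mu'$ the product of its marginals. Then $\int\psi\mu'=0$, and Cauchy–Schwarz gives
$$\Big|\int\psi\,(\mu-\mu')\Big|^2\le\int(\sqrt\mu-\sqrt{\mu'})^2\cdot2\int\psi^2(\mu+\mu')\le28\,\mathrm{KL}(\mu\|\mu').$$

**Lemma 3.** *Every nonempty fiber satisfies $\mathbb E\max_{Y\in\mathcal F}\langle\gamma,Y\rangle\le\log|\mathcal F|+12n\sqrt K$.*

*Proof.* Let $Y^*$ be the almost surely unique maximizer, and fix $S\subsetneq E$. The restriction $Y_S^*$ maximizes $\langle\gamma_S,\cdot\rangle$ among the vectors in $\{0,1\}^S$ with the same margins. It is therefore determined by $\gamma_S$ and those margins. Independence of the $\gamma_e$ gives
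$$\sum_{e\notin S}I(\gamma_e;Y_S^*)\le I(\gamma_{E\setminus S};Y_S^*)\le K .$$
Choose $e\notin S$ with $I(\gamma_e;Y_S^*)\le K/|E\setminus S|$, and put $p=\Pr(Y_e^*=1\mid Y_S^*)$. Pointwise,
$$\gamma_eY_e^*+\log\Pr(Y_e^*\mid Y_S^*)\le\psi(\gamma_e,p).$$
By (2),
$$\mathbb E\gamma_eY_e^*\le H(Y_e^*\mid Y_S^*)+6\sqrt{K/|E\setminus S|}.$$
Start from $S=\emptyset$, add the chosen element at each step, and sum. The entropies sum to $H(Y^*)\le\log|\mathcal F|$. The errors sum to at most $12\sqrt{K|E|}$. ∎

### A.4 Proof of Theorem 4

It suffices to obtain error $9\eta n^2$ when $\Gamma=1/\eta$ is an integer. Rescaling $\eta$ then changes only $\kappa$.

**A uniform sample is nearly optimal.** Generate $Y$ in a fixed order. Let $p_e$ be the probability that $Y_e=1$ given the earlier entries, under the uniform law on $\mathcal F$. Set $Y_e=1$ exactly when $\gamma_e+\log p_e>\log(1-p_e)$. Then $Y$ is uniform, and
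$$\langle\gamma,Y\rangle-\log|\mathcal F|=\sum_e\psi(\gamma_e,p_e).$$
Since $p_e$ is independent of $\gamma_e$, we get $\mathbb E\langle\gamma,Y\rangle=\log|\mathcal F|$. By Lemma 3, the gap $G=\max_{Y'\in\mathcal F}\langle\gamma,Y'-Y\rangle$ satisfies $\mathbb EG\le12n\sqrt K$.

**Separating at each threshold.** For each of the $2\Gamma^2$ values $\tau\in\{-\Gamma,-\Gamma+\eta,\dots,\Gamma-\eta\}$, let
$$E_\tau^+=\{e\in E:Y_e=0,\ \gamma_e\ge\tau+\eta\},\qquad E_\tau^-=\{e\in E:Y_e=1,\ \gamma_e\le\tau\}.$$
Take a trade $Z$ of largest support for these two sets. Then $Y+Z\in\mathcal F$. Because the labels have first coordinate 1, $Z$ has equally many entries of each sign. Hence
$$G\ge\langle\gamma,Z\rangle\ge\eta\,|\mathrm{supp}\,Z|/2 .$$
After deleting the support of $Z$, no nonzero trade remains. Apply Lemma 2 with $\delta=\eta^4$ to obtain vectors $\alpha_x^\tau$ and $\beta_y^\tau$.

Call $e$ *exceptional* if it was deleted or misclassified for some $\tau$. For large $\kappa$, the expected number of exceptional pairs is at most
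$$2\Gamma^2\big(\eta^4n^2+24n\sqrt K/\eta\big)\le3\eta^2n^2 .$$

**The logits.** Let $\omega_v$ concatenate the sign vectors of $v$, so that $b=2\Gamma^2d$. Define
$$\theta_{xy}=-\Gamma+\eta\,\#\{\tau:\langle\alpha_x^\tau,\beta_y^\tau\rangle>0\},\qquad\lambda_{xy}=\Phi(\omega_x,\omega_y)=-\theta_{xy}.$$
Let $\bar\gamma_e$ be $\gamma_e$ clipped to $[-\Gamma,\Gamma]$, and suppose $e$ is not exceptional.

- If $Y_e=0$, every $\tau\le\bar\gamma_e-\eta$ is counted, so $\theta_e\ge\bar\gamma_e-\eta$.
- If $Y_e=1$, no $\tau\ge\bar\gamma_e$ is counted, so $\theta_e\le\bar\gamma_e+\eta$.

Put $\xi_e=(\gamma_e+\lambda_e)_+-(\gamma_e+\lambda_e)Y_e$. In both cases $\xi_e\le\eta+|\gamma_e-\bar\gamma_e|$. For exceptional pairs, $\xi_e\le2\Gamma+|\gamma_e-\bar\gamma_e|$. Since $\mathbb E|\gamma_e-\bar\gamma_e|\le2e^{-\Gamma}\le\eta$, we obtain
$$\mathbb E\sum_e\xi_e\le8\eta n^2 .$$

Finally, direct expansion gives
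$$\ell(\lambda,Y)=\sum_e\xi_e+\langle\gamma,Y\rangle-\sum_e\psi(\gamma_e,\sigma(\lambda_e)).$$
We have $\sum_eI(\gamma_e;\omega)\le H(\omega)\le2nb$. By (2) and Cauchy–Schwarz, the expectation of the last sum is at most $6n\sqrt{2nb}\le\eta n^2$ in absolute value. Thus $\mathbb E\ell(\lambda,Y)\le\log|\mathcal F|+9\eta n^2$. Minimizing over embeddings can only lower the left side. ∎

### A.5 From likelihood bounds to marginals

Now let $X$ be a posterior world. Fix a set $V$ of $\nu$ entities, a partition $V=A\cup B$, and pair types $s\ne t$. Define
$$E=\{e\in A\times B:X_e\in\{s,t\}\subseteq\Lambda_e\},\qquad Y_e=\mathbf 1[X_e=t]\quad(e\in E).$$
Let $X^\circ$ be $X$ with the types of the pairs in $E$ replaced by a symbol $*$.

Given a fixed function $\Phi$, call $V$ *$(b,\Delta)$-compressible* if the following holds for all $A,B,s,t$. There is a $b$-bit embedding of $V$, depending on $X$, whose logits $\lambda^{st}_{xy}=\Phi(\omega_x,\omega_y)$ satisfy
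$$\mathbb E\ell(\lambda^{st},Y)\le H(X\mid X^\circ)+\Delta .\tag{3}$$

**Lemma 4.** *If $V$ is $(b,\Delta)$-compressible, there are a random $O(b)$-bit embedding of $V$ and vectors $q_{xy}\in[0,4]^\Sigma$, computed from the two strings and $\Lambda_{xy}$ by a fixed function, such that*
$$\sum_{x\ne y\in V}\|\mathbb Eq_{xy}-P_{xy}\|_1^2=O(\Delta+\nu b).$$

*Proof.* Fix $A$ and $B$. Let $\Theta$ collect the embeddings for all $s,t$, so that $H(\Theta)=O(\nu b)$. Let $\pi_e$ be the law of $X_e$ given $\Theta$.

Fix $s,t$. For $e\in A\times B$ with $s,t\in\Lambda_e$, put $c_e=\pi_e(s)+\pi_e(t)$ and $p_e=\pi_e(t)/c_e$. Terms with $c_e=0$ are omitted. Write $H(p)$ and $\mathrm{KL}(p\|p')$ for the entropy and divergence of Bernoulli laws. Subadditivity of entropy gives
$$H(X\mid X^\circ)\le H(\Theta)+\sum_eH(X_e\mid X_e^\circ,\Theta)=H(\Theta)+\sum_e\mathbb E\,c_eH(p_e).$$
On the other hand,
$$\mathbb E\ell(\lambda^{st},Y)=\sum_e\mathbb E\,c_e\big[H(p_e)+\mathrm{KL}(p_e\|\sigma(\lambda_e^{st}))\big].$$
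By (3) and Pinsker's inequality, the quantities
$$\delta_e^{st}=c_e|p_e-\sigma(\lambda_e^{st})|=\frac{|\pi_e(t)-\pi_e(s)\exp\lambda_e^{st}|}{1+\exp\lambda_e^{st}}$$
satisfy $\sum_e\mathbb E(\delta_e^{st})^2=O(\Delta+\nu b)$.

We combine the pairwise odds by the formula of [16]. Set $\hat q_e(s)=0$ for $s\notin\Lambda_e$, and otherwise
$$\hat q_e(s)=\Big(1+\sum_{t\in\Lambda_e\setminus\{s\}}\exp\lambda_e^{st}\Big)^{-1}.$$
Since $\pi_e$ is supported on $\Lambda_e$,
$$|\hat q_e(s)-\pi_e(s)|=\hat q_e(s)\Big|\sum_{t\in\Lambda_e\setminus\{s\}}\big(\pi_e(t)-\pi_e(s)\exp\lambda_e^{st}\big)\Big|\le\sum_{t\in\Lambda_e\setminus\{s\}}\delta_e^{st}.$$
Hence $\sum_{e\in A\times B}\mathbb E\|\hat q_e-\pi_e\|_1^2=O(\Delta+\nu b)$.

Now choose the partition uniformly, independently of $X$, and store each entity's side. Put $q_{xy}=4\hat q_{xy}$ if $(x,y)\in A\times B$, and $q_{xy}=0$ otherwise. This event has probability $1/4$, and $\mathbb E[\pi_e\mid A,B]=P_e$. Jensen's inequality completes the proof. ∎

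Below we average independent copies of $q$ and normalize the result to a distribution, which is arbitrary if the average is zero. Normalization at most doubles the $\ell_1$ error.

### A.6 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* In the setting of A.5, use the labels $g_x=(1,h_x^0,\dots,h_x^{C-1})$. Condition on $X^\circ$, on $\mathcal T$ and on the margins of $Y$. This fixes $E$, the labels and a fiber $\mathcal F$.

We claim that $Y$ is then uniform on $\mathcal F$. Replace $Y$ by any other element of $\mathcal F$. The evidence is still respected, and the features of layer 0 are unchanged. If the features of layer $i$ are unchanged, equality of margins preserves all messages of layer $i$, and so preserves the next features. By induction, the transcript and the weight are unchanged. This proves the claim.

It follows that $\mathbb E\log|\mathcal F|\le H(X\mid X^\circ)$. Choose, for each world, an embedding attaining the minimum in Theorem 4. This shows that $\mathcal C$ is $(b,\eta n^2)$-compressible, with $b\le\eta^{-\kappa}$, whenever $n\ge\eta^{-\kappa}$.

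Assume $n\ge\eta^{-\kappa-1}$, so that $nb\le\eta n^2$. Concatenate $J$ independent embeddings from Lemma 4 and average their outputs. The expected average error is $O(\sqrt\eta+J^{-1/2})$. Take $\eta$ to be a small multiple of $\varepsilon^2$ and $J$ a large multiple of $\varepsilon^{-2}$, and fix a draw with error at most $\varepsilon/2$.

If instead $n<\eta^{-\kappa-1}$, each entity stores its index and its rounded row of marginals. A flag tells the decoder which case applies. In both cases, the embedding length and the circuit size needed for output precision $\varepsilon/2$ are polynomial in $1/\varepsilon$. ∎

*Proof of Corollary 1.* We use a pinning argument in the style of [17], and may assume $\varepsilon\le1/4$.

Given $\mathcal T$, the posterior is uniform on the worlds that respect the evidence and satisfy the linear equations defining the messages. For a set $S$ of unordered pairs, condition also on the contributions of $S$ to all messages. The types inside and outside $S$ then become independent. These contributions take $\exp O(n\log n)$ values, so
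$$I(X_S;X_{S^c}\mid\mathcal T)=O(n\log n).$$

Order the $N=\binom n2$ pairs at random. Let $H_i$ be the entropy of the $(i+1)$-st type given the first $i$ types, the order and $\mathcal T$. This sequence is nonincreasing. For $j=\lceil\varepsilon N\rceil$, the information bound gives
$$j(H_j-H_{N-j})\le\sum_{i<j}(H_i-H_{N-j+i})=O(n\log n).$$

Condition on the order, on $\mathcal T$ and on the first $j$ types. The expected divergence of the next $N-2j$ types from the product of their marginals is
$$\sum_{i=j}^{N-j-1}(H_j-H_i)=O(\varepsilon^{-1}n\log n).$$
Marton's inequality [18] couples any law on at most $N$ coordinates with a product law at expected Hamming distance at most $\sqrt{N\,\mathrm{KL}/2}$. Here this distance is at most $\varepsilon n^2$ on average.

The conditional law is again the posterior of a sum-GNN model of size $C$, with more evidence. Let $\omega$ be its embedding from Theorem 1. On the middle pairs, replacing the marginals by the decoder's outputs costs $O(\varepsilon n^2)$ further disagreements. Draw the other $2j$ types independently from the decoder, using the original sets $\Lambda_{xy}$, and count them all as disagreements. ∎

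### A.7 Proof of Theorem 2

We may assume that $n$ is large and $\varepsilon\ge1/n$. Otherwise, storing all marginals meets the bounds.

**Removing the exceptions.** Suppose a set $V$ of size $\nu$ is $(b,\Delta)$-compressible with $b+\Delta/\nu\le b'$. Average $O(\varepsilon^{-2}\log n)$ copies from Lemma 4. By Hoeffding's inequality, some draw is within $\varepsilon/4$ of its mean on every pair. By Lemma 4, only $O(\nu b'/\varepsilon^2)$ pairs have bias above $\varepsilon/4$.

So we can select $\lceil\nu/2\rceil$ entities that each lie in $O(b'/\varepsilon^2)$ such pairs. Each selected entity stores these pairs and their rounded marginals, using $O(\log n)$ bits per pair. Remove the selected entities and repeat.

Every entity also stores its index and the round of its removal. A pair is decoded from the first round in which one of its entities is removed. There are $O(\log n)$ rounds, so the total length is
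$$O(\varepsilon^{-2}b'\log^2n).\tag{4}$$

**Part 1.** While $\nu\ge\sqrt n$, the labels in A.6 are bounded by $\nu^{2C}$. Apply Theorem 4 with $\nu$ in place of $n$, with $2C$ in place of $C$, and with $\eta=\nu^{-1/(2\kappa)}$. This gives $b'=O(n^{1-1/(2\kappa)})$. Once $\nu<\sqrt n$, store the remaining marginals directly. By (4), any $c<1/(2\kappa)$ works.

**Part 2.** We show that $b'=O(\log n)$ for every $V$.

A forest on at most four vertices is a union of stars or a four-vertex path. By A.1, Boolean features suffice to count unions of stars and two-variable counting rules.

For hard rules shaped as a four-vertex path, replace the infinite weight by $n^3$ plus the range of the total finite log-weight. This is polynomial in $n$, and changes the posterior by at most $2^{O(n^2)}e^{-n^3}$ in total variation.

Split each four-vertex path at its middle edge. Its count becomes a function of $\mathcal T$ plus terms
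$$\sum_{x\ne y}\mathbf 1[X_{xy}=t]\,N_\tau(x)N_{\tau'}(y),$$
where $\tau$ and $\tau'$ are one-edge trees, whose counts are determined by $\mathcal T$.

Group the entities by their Boolean features. This splits $A\times B$ into $O(1)$ blocks. Condition on $X^\circ$, on $\mathcal T$, and on the ordinary row and column sums of $Y$ in each block. As in A.6, every $Y$ with these sums preserves the transcript. The blocks are therefore independent, each with law proportional to $\exp\langle w,Y\rangle$ on its matrices with the given sums. Here $w_{xy}$ is an inner product of two vectors attached to $x$ and $y$. These vectors have constant dimension and polynomially bounded entries.

We use Barvinok's estimate [9, Theorem 2.1], simplified by Stirling's formula. Consider a block with at most $\nu$ rows and columns, and feasible row and column sums $r_x,c_y$. If $\mathcal Z$ is the sum of $\exp\langle w,Y\rangle$ over the 0–1 matrices supported on $E$ with these sums, then
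$$\log\mathcal Z\ge\inf_{a,a'}\Big[\sum_{(x,y)\in E}\log(1+e^{w_{xy}+a_x+a'_y})-\sum_xa_xr_x-\sum_ya'_yc_y\Big]-O(\nu\log\nu).$$
The theorem is stated for sums that are neither zero nor full. Deleting lines with sum zero and appending a forced $2\times2$ identity block reduces to that case.

The entropy of the block is $\log\mathcal Z-\mathbb E\langle w,Y\rangle$. So some logits $\lambda_{xy}=w_{xy}+a_x+a'_y$ have expected loss within $O(\nu\log n)$ of this entropy.

It remains to bound the precision. Sort the numbers $a_x$ and $-a'_y$ together. Shrink every gap larger than $\max_e|w_e|+2\log n$ to that value. Each changed logit keeps its sign, decreases in absolute value, and remains at least $2\log n$ in absolute value. Its loss increases by at most $n^{-2}$. After a common translation of the sorted numbers, all of them are polynomially bounded.

The loss is 1-Lipschitz in each logit. We can therefore round these numbers, and the vectors defining $w$, to $O(\log n)$ bits at total cost $O(1)$. Each entity stores its group and its rounded numbers for all blocks. Summing over blocks and averaging over the conditioning proves (3), with $b=O(\log n)$ and $\Delta=O(\nu\log n)$. Now apply (4). ∎

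## B Counter Examples

The first two examples prove Theorem 3. Both use the fact that a Hamming ball of radius $N/10$ in $\{0,1\}^N$ has at most $2^{N/2}$ points.

### B.1 One chain rule

Give weight 1 to the rule
$$R_1(v_1,v_2)\wedge\dots\wedge R_{k-1}(v_{k-1},v_k)\Rightarrow L(v_1,v_k).$$
Split the entities into groups $V_1,V_2,V_3$ of size $m$. Leave $L$ latent and observe every $R_i$ completely:

- $R_1$ is an arbitrary subset of $V_1\times V_2$.
- $R_2$ is a fixed perfect matching from $V_2$ to $V_3$.
- Every further $R_i$ is the identity relation.

The atoms of $L$ are then independent. For $(x,y)\in V_1\times V_3$, the posterior of $L(x,y)$ is $\sigma(1)>0.73$ if $R_1$ joins $x$ to the partner of $y$, and $1/2$ otherwise. The set $\Lambda_{xy}$ does not depend on $R_1$.

Threshold the predictions halfway between these two values. Each mistake costs error at least $0.11$, and the total error is at most $9\cdot10^{-3}m^2$. Thus the decoder and the embeddings of $V_1\cup V_3$ determine $R_1$ up to $m^2/10$ mistakes. Counting the possible relations $R_1$ gives
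$$2^{2mb+z}\,2^{m^2/2}\ge2^{m^2}.\qquad∎$$

### B.2 A sparse knowledge graph

This example uses the simultaneous-message argument of [19, 20]. Let the entities be $\mathbb Z_n$. Observe $\mathtt{Next}(i,i+1)$ to be true for all $i$. Observe completely a unary predicate $\mathtt{Zero}$, true only at 0, and an arbitrary unary predicate $S$. These are $3n$ facts. The hard rules are
$$\begin{aligned}
&\mathtt{Next}(x,y)\wedge\mathtt{Next}(x,v)\Rightarrow y=v,\\
&\mathtt{Zero}(x)\Rightarrow(L(x,y)\Leftrightarrow S(y)),\\
&\mathtt{Next}(x,v)\Rightarrow(L(v,y)\Leftrightarrow M(x,y)),\\
&\mathtt{Next}(y,v)\Rightarrow(M(x,y)\Leftrightarrow L(x,v)).
\end{aligned}$$
For $k>3$, turn each triangle into a $k$-cycle by splitting one variable into a chain of variables, joined by equalities in the premise.

The rules force $\mathtt{Next}$ to be the successor relation and give $L(x+1,y)=L(x,y+1)$. The unique consistent world therefore has $L(x,y)=S(x+y)$.

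Round the predictions for $L$ at $1/2$, and count all diagonal pairs as mistakes. At most a fraction $2\cdot10^{-3}+1/n<1/10$ of all pairs are mistakes. By averaging, there are $a,a'\in\mathbb Z_n$ such that at most $n/10$ of the pairs
$$(a+i,\ a'+mj),\qquad0\le i,j<m,$$
are mistakes. Their sums cover $\mathbb Z_n$ exactly once, and their sets $\Lambda_{xy}$ do not depend on $S$. So $a$, $a'$, the decoder and $2m$ embeddings determine $S$ up to $n/10$ mistakes. Hence
$$n^2\,2^{2mb+z}\,2^{n/2}\ge2^n .\qquad∎$$

### B.3 Answering every query needs logarithmic size

Observe $F$ completely, as a disjoint union of paths $x_i\to v_i\to y_i$ for $1\le i\le n/3$. Use the hard rules
$$F(x,y)\Rightarrow(S(x)\Leftrightarrow S(y)),\qquad L(x,y)\Leftrightarrow(S(x)\Leftrightarrow S(y)).$$
The posterior of $L(x_i,y_j)$ is 1 if $i=j$ and $1/2$ otherwise, and all these pairs carry the same evidence. Error below $1/4$ on every pair forces the $x_i$ to have distinct embeddings. Hence $b\ge\log_2(n/3)$. ∎
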